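\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sm}{\mathrm{Softmax}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hR}{\widehat{R}}

\title{Soft labels and the limits of a local law of robustness\\
for Bregman divergence losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of robustness of Bubeck and Sellke says that about $nd$ parameters are
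needed to fit $n$ noisy samples in dimension $d$ below the noise level with a
bounded Lipschitz constant. Das, Batra and Srivastava extended the law to Bregman
divergence losses with $K$-dimensional responses, and asked about local notions of
robustness. We answer this for the notion that adversarial training optimizes: the
worst loss in a ball of radius $\rho$ around each training point. For this notion
the law can fail. For the KL divergence with soft labels, and Gaussian or spherical
covariates, we construct a softmax model with fewer than $2n$ parameters whose
adversarial training loss is a constant below the noise level at radius
$\tilde\Omega(\sqrt{K/d})$, for $K\le d$. With $K=d$ classes, a nearly constant
radius thus needs no overparameterization. The example is extremal: for every
bounded Bregman loss, a model with $p$ parameters can overfit in this sense only if
$\rho=\tilde O(\sqrt{(p/n+K)/d})$. The term $K$ drops to $\log K$ for one-hot labels
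and to a constant for the square loss. Bregman losses therefore behave in different
ways once robustness is measured locally.
\end{abstract}

\section{Introduction}

Models that withstand adversarial perturbations tend to be large. Madry et
al.~\cite{Madry} found that adversarial training benefits greatly from added
parameters. Following a conjecture of Bubeck, Li and Nagaraj~\cite{BLN}, Bubeck and
Sellke~\cite{BS} proposed an explanation, the \emph{law of robustness}. If the
covariates in $\R^d$ satisfy concentration of measure, then a model with $p$
parameters that fits $n$ samples below the noise level has Lipschitz constant
$\tilde\Omega(\sqrt{nd/p})$. Das, Batra and Srivastava~\cite{DBS} identified a
bias-variance decomposition behind the proof, and used it to reach Bregman
divergences $D_\phi$ with responses in $\R^K$. These include the square loss, the
cross-entropy loss and the KL divergence. Their bound has order $K^{-1}\sqrt{nd/p}$.

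These theorems concern the global Lipschitz constant. Adversarial training does not
control that constant. It minimizes the \emph{adversarial training loss}
\begin{equation}\label{eq:adv}
  \hR_\rho(f)=\frac1n\sum_{i=1}^n\ \sup_{\|x-X_i\|\le\rho}D_\phi(Y_i,f(x)).
\end{equation}
If $L_i$ is the Lipschitz constant of $x\mapsto D_\phi(Y_i,f(x))$ on the $i$th ball,
then
\begin{equation}\label{eq:locallip}
  \hR_\rho(f)\le \hR_0(f)+\frac{\rho}{n}\sum_{i=1}^n L_i .
\end{equation}
An upper bound on the radius at which $\hR_\rho$ can be below the noise level
therefore gives a lower bound on local Lipschitz constants. We call such a bound a
\emph{local} law. Local notions of robustness are the first open direction listed in
\cite[Section 6]{DBS}. The factor $K$ in their theorem comes from a coordinatewise
analysis, so one might hope for the local law $\rho=\tilde O(\sqrt{p/(nd)})$ for
every bounded Bregman loss.

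\subsection{Our Contribution}

We show that this law is false for the KL divergence, and we determine how much of
it survives. Say that $f$ \emph{robustly overfits at radius $\rho$} if
$\hR_\rho(f)$ is a constant below the noise level, that is, below the expected loss
of $\E[Y|X]$ on unperturbed data.

\begin{theorem}[\textbf{Main theorem (informal, see Theorems~\ref{thm:main}
and~\ref{thm:law})}]\label{thm:informal}
Let $X$ have law $N(0,I_d/d)$ or be uniform on the unit sphere, and let
$C\log n\le K\le\min\{n,d\}$. There is a distribution of soft labels on $K$ classes,
and a softmax model whose logits are bounded and affine in $p<2n$ parameters, such
that w.h.p.\ the model robustly overfits $n$ samples in KL divergence at radius
\[
  \rho=\Omega\Bigl(\frac{\sqrt{K/d}}{\log^{3/2}(2n/K)}\Bigr).
\]
Conversely, take any bounded Bregman loss on $\R^K$, any mixture of $r$
isoperimetric covariate distributions, and any class with a bounded Lipschitz
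parameterization by $p$ parameters. If $n\ge CrK$, then w.h.p.\ robust overfitting
requires
\[
  \rho=\tilde O\Bigl(\sqrt{\frac{p}{nd}+\frac Kd}\Bigr).
\]
\end{theorem}

The first term of the converse is already needed for scalar responses, by the
interpolant of \cite[Remark 1.1]{BS} and \eqref{eq:locallip}. Our example shows that
the second is needed too. Up to logarithmic factors, there is thus a threshold at
$K=\rho^2d$. Below it, robust overfitting takes $nd\rho^2$ parameters for every
Bregman loss. Above it, $2n$ parameters can suffice. This is not a small-sample
effect, since $n$ may be any polynomial in $K$ and $d$.

Neither vector-valued responses nor the logarithmic loss causes the failure by
itself. For constant overfitting and bounded logits, and up to logarithms
multiplying $p$, we obtain the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Loss & Bound on $\rho^2d$ & \\
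\midrule
Square loss on the unit ball of $\R^K$ & $p/n+1$ & Theorem~\ref{thm:square}\\
KL divergence, one-hot labels & $p/n+\log K$ & Corollary~\ref{cor:hard}\\
Any bounded Bregman loss & $p/n+K$ & Theorem~\ref{thm:law}\\
KL divergence, soft labels & $\tilde\Omega(K)$ is attained with $p<2n$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}
The example has two stronger forms. With $K=O(d^2)$ and $p=O(n)$, the loss of $99\%$
of the samples is $O(\log^{3/2}n)$-Lipschitz in the input on all of $\R^d$
(Corollary~\ref{cor:lip}). For a reverse KL divergence, the adversarial training
loss can be made nearly zero while the noise level is about $1/2$
(Theorem~\ref{thm:reverse}).

\medskip\noindent\textbf{Comparison to Das, Batra and Srivastava~\cite{DBS}.}

\emph{Their approach in our setting.} They show that overfitting forces the noise
$Y-\E[Y|X]$ to correlate with $\nabla\phi(f(X))$, and then use concentration of this
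Lipschitz function. A small value of $\hR_\rho$ gives no such concentration. In our
example the logits have a large Lipschitz constant, as their theorem requires, but an
attacker cannot use this to raise the loss. Our results show that their theorem can
be localized, with the multiplicative loss in $K$ replaced by an additive one, and
that the additive loss cannot be removed.

\emph{Our proof technique.} We split the inputs and the classes into $m\approx K$
blocks. Part of each label is a function of $X$ and is spread over all blocks. The
rest is noise, which sits in one random block on classes that $\E[Y|X]$ considers
\emph{unlikely}. A lookup table memorizes the noise. An attacker can scramble the
prediction in the noisy block. However, a scrambled prediction no longer disfavors
the unlikely classes, and we arrange that it scores as well as the memorized one. To
do harm, the attacker must scramble a constant fraction of all blocks, which takes
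distance about $\sqrt{m/d}$. For the converse, we apply isoperimetry to level sets of
the loss, and show that the attacker can make any model perform as badly as one that
is constant on each mixture component.

\subsection{Related work}

\paragraph{Soft labels and adversarial training} Soft labels are used to train small
robust networks by distillation~\cite{ARD,RSLAD}. Mandal, Lin and Srikant~\cite{MLS}
study the network width needed with soft and with hard labels when there is no
adversary. Our labels are constructed for the purpose, and we make no claim that
they model those of a trained teacher.

\paragraph{Other theoretical works} For the global Lipschitz constant and the vector
square loss, Peter~\cite{Peter} improves the factor $K^{-1}$ of \cite{DBS} to
$K^{-1/2}$, and removes it when the noise is independent of the covariate. Von Berg
et al.~\cite{vB} prove a law for the expected distance to the decision boundary of a
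classifier, losing a factor linear in the number of classes. More et al.~\cite{More}
study the generalization gap of \eqref{eq:adv} for the scalar square loss, and Gao et
al.~\cite{Gao} bound the VC dimension needed to classify arbitrary separated data
robustly. We know of no earlier bound or counterexample of the present kind for
\eqref{eq:adv} with vector responses. The use of concentration to place most points
near a given level set comes from work on adversarial
examples~\cite{Gilmer,FFF,MDM}. The random set system in our construction is a
standard device, familiar from identification codes~\cite{AD}.

\section{Preliminaries}

\paragraph{Notation} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm
and $\Delta_K$ for the probability simplex. Logarithms are natural, and $C$ denotes a
large absolute constant. Covariates lie in a closed set $\X\subseteq\R^d$, and the
supremum in \eqref{eq:adv} is over $x\in\X$. Predictors are Borel and need not be
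continuous.

\paragraph{Bregman divergence losses} Let $\Omega\subseteq\R^K$ be compact and convex.
Let $\phi:\Omega\to\R$ be continuous, convex, and differentiable at every point $t$
used as a prediction. Then
\[
  D_\phi(y,t)=\phi(y)-\phi(t)-\langle\nabla\phi(t),y-t\rangle
\]
is non-negative, and $D_\phi(y,t)-\phi(y)$ is affine in $y$. The choice
$\phi(y)=\|y\|^2$ gives the square loss. The choice $\phi(y)=\sum_jy_j\log y_j$ on
$\Delta_K$ gives the KL divergence, for which
\begin{equation}\label{eq:kl}
  \KL(y\,\|\,\Sm(g))=\phi(y)+\log\sum_je^{g_j}-\langle y,g\rangle .
\end{equation}
For one-hot $y$ this is the cross-entropy loss.

\paragraph{Realistic function classes} As in \cite{BS,DBS}, a class $\F=\{f_w\}$ of
maps $\X\to\Omega$ is \emph{$(p,J)$-realistic} if $w$ ranges over a compact subset of
$\R^p$ and $\|f_w(x)-f_{w'}(x)\|\le J\|w-w'\|$ for all $x,w,w'$. We write $W$ for the
diameter of the parameter set. We use the standard volume bound.

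\begin{fact}\label{fact:net}
Any subset of a ball of radius $M$ in a normed space of dimension at most $k$
contains an $\eta$-net of itself of size at most $(1+2M/\eta)^k$.
\end{fact}

\paragraph{Concentration of measure} A distribution on $\R^d$ is
\emph{$c$-isoperimetric} if every $1$-Lipschitz function $F$ is sub-Gaussian under it
with parameter $\sqrt{c/d}$. Each of the events $F\ge\E F+u$ and $F\le\E F-u$ then has
probability at most $e^{-du^2/(2c)}$. The law $N(0,I_d/d)$ and the uniform law on the
unit sphere are $O(1)$-isoperimetric.

Hoeffding's inequality says that an average of $k$ independent variables, each in an
interval of length $M$, exceeds its mean by $u$ with probability at most
$e^{-2ku^2/M^2}$. The same bound holds for sampling without replacement~\cite{Hoef}.
It also holds for adapted sequences, with conditional means in place of means, and for
any function of $k$ independent variables with bounded differences $M/k$~\cite{McD}.

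\subsection{Robust overfitting}

For $(X,Y)\sim\D$, the \emph{noise level} is
$\sigma_\phi^2=\E[\phi(Y)-\phi(\E[Y|X])]$. It equals the quantity
$\E D_\phi(Y,\E[Y|X])$ of \cite{DBS} whenever the latter is defined. Suppose that a
random prediction $T$ takes finitely many values and is independent of $Y$ given $X$.
Since $D_\phi(y,t)-\phi(y)$ is affine in $y$,
\begin{equation}\label{eq:bayes}
  \E D_\phi(Y,T)=\sigma_\phi^2+\E D_\phi(\E[Y|X],T)\ge\sigma_\phi^2 .
\end{equation}
This is the optimality of the conditional expectation~\cite{BGW}. Given i.i.d.\
samples $(X_i,Y_i)_{i=1}^n$ from $\D$, we say that $f$
\emph{$(\epsilon,\rho)$-overfits} if
\[
  \hR_\rho(f)<\sigma_\phi^2-\epsilon .
\]
The case $\rho=0$ is the $\epsilon$-overfitting of \cite{DBS}.

\section{Proof of the main theorem}\label{sec:main}

In this section $d\ge3$, $\X=\R^d$, and $X$ has law $N(0,I_d/d)$ or is uniform on the
unit sphere. We use two properties of these laws. The signs of the coordinates are
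independent and uniform. Also, each coordinate has density at most $\sqrt{d/(2\pi)}$,
so it lies in $(-u,u)$ with probability at most $u\sqrt d$.

\begin{theorem}\label{thm:main}
Let $m,s,b$ be positive integers with $ms\le d$, $3\mid b$ and
$b\ge3\cdot10^4(s+3)$. Put $K=mb$ and $p=m2^s$. There exist
\begin{enumerate}
\item a conditional law of $Y\in\Delta_K$ given $X$, under which every coordinate of
  $\E[Y|X]$ is at least $1/(2K)$, and
\item maps $g_w:\R^d\to[-\log2,\log2]^K$, $w\in[-1,1]^p$, continuous in $x$ and affine
  in $w$,
\end{enumerate}
with the following property. For every $n\le p$, with probability at least
$1-2e^{-n/20000}$ over $n$ samples, some $f_w=\Sm(g_w)$ $(\frac1{40},\rho)$-overfits
in KL divergence, where
\[
  \rho=\frac1{6000\,s}\sqrt{\frac md}.
\]
\end{theorem}

\paragraph{Remark} To deduce the first half of Theorem~\ref{thm:informal}, set
$b=3\cdot10^4(s+3)$ and $m=\lfloor K/b\rfloor$, and take the least $s$ with
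$m2^s\ge n$. It exists because $K\ge C\log n$. Minimality gives $p<2n$, and since
$m\ge K/(2b)$, also $s=O(\log(2n/K))$. To have exactly $K$ classes, split $K-mb$ of
them in two, halving their mass in labels and predictions. This changes no KL
divergence. The class is $(p,\sqrt K)$-realistic with $W=2\sqrt p$. The logits
defined below are computed by a ReLU network with $O(p(s+b))=O(n\log n)$ non-zero
weights, counting the fixed ones.

\medskip
We first set up partitions, blocks and a lookup table. We keep two parameters $h$ and
$\gamma$ free, for later use in Theorem~\ref{thm:reverse}.

\begin{lemma}[Partitions]\label{lem:part}
Let $\mathcal A$ be an alphabet of size $h\ge2$, let $h\mid b$, and put
$\theta=\sqrt{h(s+h)/b}$. For each $z\in\{\pm1\}^s$ there is a partition of $[b]$ into
sets $S(z,a)$, $a\in\mathcal A$, of size $b/h$, such that
\[
  \Bigl|\frac{|S(z,a)\cap S(z',a')|}{b/h}-\frac1h\Bigr|\le\theta
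  \qquad\text{for all }z\ne z'\text{ and all }a,a'.
\]
\end{lemma}
\begin{proof}
Choose the partitions independently and uniformly. By Hoeffding's inequality for
sampling without replacement, each condition fails with probability at most
$2e^{-2\theta^2b/h}=2e^{-2(s+h)}$. There are at most $4^sh^2/2$ conditions, and
$4^sh^2e^{-2(s+h)}<1$.
\end{proof}

Split the first $ms$ coordinates of $x\in\R^d$ into blocks
$x^{(1)},\dots,x^{(m)}\in\R^s$. Fix $\gamma\in(0,1)$ and put
$\tau=\gamma/(2s\sqrt d)$. Define
\[
  z_k(x)=\operatorname{sign}(x^{(k)})\in\{\pm1\}^s,\qquad
  \psi_k(x)=\min\Bigl\{1,\ \frac1\tau\min_{l\in[s]}|x^{(k)}_l|\Bigr\},
\]
with $\operatorname{sign}(0)=1$. The function $\psi_k$ is $(1/\tau)$-Lipschitz and
vanishes wherever $z_k$ is discontinuous.

The label $Y_i$ will be a function of $X_i$, a uniform block $k_i\in[m]$ and a uniform
sign $\xi_i$, all independent. The \emph{address} of sample $i$ is the pair
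$(k_i,z_{k_i}(X_i))$. It is uniform on a set of size $p=m2^s$, and the parameter
vector $w=(w_{k,z})$ has one entry for each address. Let $\hat w\in\{\pm1\}^p$ store
at each address the sign $\xi_i$ of the first sample with that address, and $+1$ if
there is none. Let $e_i$ be $1$ if the entry of $\hat w$ at the address of sample $i$
differs from $\xi_i$, and $0$ otherwise.

Call block $k$ of a point $x$ \emph{intact} for sample $i$ if $z_k(x)=z_k(X_i)$ and
$\psi_k(x)=1$. Let $\nu_i$ be the largest fraction of blocks that are not intact, over
all $x$ with
\[
  \|x-X_i\|\le\rho_\gamma:=\tau\sqrt{\gamma m}=\frac{\gamma^{3/2}}{2s}\sqrt{\frac md}.
\]

\begin{lemma}\label{lem:table}
With probability at least $1-2e^{-2n\gamma^2}$,
\[
  \frac1n\sum_{i=1}^n\nu_i\le3\gamma\qquad\text{and}\qquad
  \frac1n\sum_{i=1}^ne_i\le\frac n{4p}+\gamma .
\]
\end{lemma}
\begin{proof}
Let $u_i$ be the fraction of blocks of $X_i$ that have a coordinate in
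$(-2\tau,2\tau)$. The $u_i$ are i.i.d.\ in $[0,1]$, with mean at most
$s\cdot2\tau\sqrt d=\gamma$. So their average is at most $2\gamma$, except with
probability $e^{-2n\gamma^2}$. Every other block is intact unless it is moved by more
than $\tau$, and at most $\rho_\gamma^2/\tau^2=\gamma m$ blocks can be moved that far.
Hence $\nu_i\le u_i+\gamma$.

The variable $e_i$ is determined by the first $i$ samples. It equals $1$ only if the
address of sample $i$ has occurred before and $\xi_i$ differs from the stored sign.
Given the earlier samples, this has probability at most $(i-1)/(2p)$. These bounds
average to at most $n/(4p)$, and Hoeffding's inequality for adapted sequences gives
the second claim.
\end{proof}

We now define the labels and the model. Take $h=3$ and $\mathcal A=\{0,+1,-1\}$, so
that $\theta\le1/100$. Identify the classes with $[m]\times[b]$, and let
$U_k(z,a)\in\Delta_K$ be the uniform distribution on $\{k\}\times S(z,a)$. The label
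is
\begin{equation}\label{eq:label}
  Y_i=\frac4{7m}\sum_{k=1}^mU_k(z_k(X_i),0)+\frac37\,U_{k_i}(z_{k_i}(X_i),\xi_i).
\end{equation}
With $z=z_k(x)$, the logit of class $(k,j)$ is
\begin{equation}\label{eq:model}
  g_w(x)_{k,j}=\psi_k(x)\log2\cdot
  \begin{cases}
    1 & \text{if } j\in S(z,0),\\
    (a\,w_{k,z}-1)/2 & \text{if } j\in S(z,a),\ a=\pm1.
  \end{cases}
\end{equation}
This is continuous in $x$ and affine in $w$. When $w_{k,z}=\pm1$, the last factor
equals $1$, $0$ and $-1$ on $S(z,0)$, $S(z,w_{k,z})$ and $S(z,-w_{k,z})$
respectively.

The vector $Y_i$ equals $12/(7K)$ on the sets $\{k\}\times S(z_k(X_i),0)$, equals
$9/(7b)$ on the support of its second term, and vanishes elsewhere. The vector
$\E[Y_i|X_i]$ equals $12/(7K)$ on the former sets and $9/(14K)$ everywhere else. So
$\KL(Y_i\|\E[Y_i|X_i])$ and $\phi(Y_i)$ are constants:
\begin{equation}\label{eq:noise}
  \sigma_\phi^2=\frac37\log(2m),\qquad
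  \phi(Y_i)+\log K=\sigma_\phi^2+\frac47\log\frac{12}7+\frac37\log\frac9{14}.
\end{equation}

\begin{lemma}[Decomposition]\label{lem:dec}
Let $g=g_{\hat w}$. For every sample $i$ and every $x\in\R^d$,
\[
  \KL(Y_i\,\|\,f_{\hat w}(x))=\sigma_\phi^2-\frac37\log\frac43
  +\Phi_1(x)+\Phi_2(x)+\Gamma(x),
\]
where
\begin{align*}
  \Phi_1(x)&=\log\Bigl(\frac2{7m}\sum_{k=1}^m\bigl(2^{\psi_k(x)}+1+2^{-\psi_k(x)}\bigr)\Bigr),\\
  \Phi_2(x)&=\frac4{7m}\sum_{k=1}^m\bigl(\log2-\langle U_k(z_k(X_i),0),g(x)\rangle\bigr),\\
  \Gamma(x)&=-\frac37\langle U_{k_i}(z_{k_i}(X_i),\xi_i),g(x)\rangle .
\end{align*}
For all $x$ we have $\Phi_1(x)\le0$ and $\Gamma(x)\le0.3(e_i+2\theta)$. If
$\|x-X_i\|\le\rho_\gamma$, then $\Phi_2(x)\le0.8\,\nu_i$.
\end{lemma}

\paragraph{Remark} Only $\Gamma$ depends on the noise, and the bound on $\Gamma$ holds
however far $x$ is from $X_i$.

\begin{proof}
In block $k$, a third of the logits take each of the values $0$ and
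$\pm\psi_k(x)\log2$. Hence $\log\sum_{k,j}e^{g(x)_{k,j}}=\log K+\log\frac76+\Phi_1(x)$.
Also $-\langle Y_i,g(x)\rangle=-\frac47\log2+\Phi_2(x)+\Gamma(x)$. Substitute these and
\eqref{eq:noise} into \eqref{eq:kl}. The numerical terms add up to
\[
  \frac47\log\Bigl(\frac{12}7\cdot\frac76\cdot\frac12\Bigr)
  +\frac37\log\Bigl(\frac9{14}\cdot\frac76\Bigr)=-\frac37\log\frac43,
\]
which proves the identity.

Since $2^\psi+1+2^{-\psi}\le7/2$ on $[0,1]$, we have $\Phi_1\le0$. A summand of
$\Phi_2$ is zero if its block is intact and at most $2\log2$ otherwise, and
$\frac87\log2<0.8$.

For $\Gamma$, write $k=k_i$, $z=z_k(X_i)$ and $z'=z_k(x)$. By \eqref{eq:model},
\begin{equation}\label{eq:gamma}
  \Gamma(x)=\frac37\log2\cdot\psi_k(x)\cdot
  \frac{|S(z,\xi_i)\cap S(z',-\hat w_{k,z'})|-|S(z,\xi_i)\cap S(z',0)|}{b/3}.
\end{equation}
If $z'=z$, the last fraction equals $e_i$. If $z'\ne z$, its absolute value is at most
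$2\theta$ by Lemma~\ref{lem:part}. Finally, $\frac37\log2<0.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=1/200$, so that $\rho\le\rho_\gamma$. We have $\frac37\log\frac43>0.123$
and $\theta\le1/100$. On the event of Lemma~\ref{lem:table}, Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:final}
  \hR_\rho(f_{\hat w})-\sigma_\phi^2
  \le-0.123+0.8\cdot3\gamma+0.3\Bigl(\frac n{4p}+\gamma+2\theta\Bigr)
  \le-0.1035+0.075\,\frac np .
\end{equation}
For $n\le p$ this is less than $-1/40$.
\end{proof}

The same model also has a smooth loss at most samples.

\begin{corollary}[\textbf{Lipschitz constant of the loss}]\label{cor:lip}
In Theorem~\ref{thm:main}, suppose that $p\ge100n$. With the same probability, some
$f_w$ $(\frac1{10},\rho)$-overfits and has the following property. For at least $99\%$
of the samples, the map $x\mapsto\KL(Y_i\|f_w(x))$ is Lipschitz on $\R^d$ with
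constant at most
\[
  400\,s\sqrt d\,\Bigl(\frac2{\sqrt m}+\sqrt{\frac{3(s+3)}b}\Bigr).
\]
\end{corollary}
\begin{proof}
Take $w=\hat w$. The first claim follows from \eqref{eq:final}. By
Lemma~\ref{lem:table}, at least $99\%$ of the samples have $e_i=0$. Fix one of them.

A function $\psi_k(x)\alpha(z_k(x))$ with $|\alpha|\le\alpha_0$ is
$(\alpha_0/\tau)$-Lipschitz, because it is continuous and has this Lipschitz constant
on each orthant. By \eqref{eq:gamma}, $\Gamma$ has this form with $\alpha_0=\theta$. An
average of $m$ functions of disjoint blocks, each $(1/\tau)$-Lipschitz, is
$1/(\tau\sqrt m)$-Lipschitz by the Cauchy--Schwarz inequality. The function $\Phi_2$ is
such an average. So is $\frac1m\sum_k(2^{\psi_k}+1+2^{-\psi_k})/3$, which is at least
$1$ and whose logarithm differs from $\Phi_1$ by a constant. The loss is therefore
$(2/\sqrt m+\theta)/\tau$-Lipschitz, and $1/\tau=400s\sqrt d$.
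\end{proof}

For example, if $n\ge d\ge C\log n$, take $b=3d$, $m=\lfloor d/s\rfloor$, and the least
$s\ge1$ with $m2^s\ge100n$. Then $K\le3d^2$, $p<200n$, and the Lipschitz constant is
$O(\log^{3/2}n)$.

\section{A matching law for all Bregman divergences}

We now show that the example cannot be improved by more than a logarithmic factor. We
treat mixtures from the start.

\begin{theorem}\label{thm:law}
Let the law of $X$ be a mixture of $c$-isoperimetric distributions $\D_1,\dots,\D_r$
on $\X$, and let $Y$ take values in $\Y\subseteq\Omega\subseteq\R^K$. Let $\F$ be
$(p,J)$-realistic with range $R=\{f(x):f\in\F,\,x\in\X\}$. Assume that
\begin{enumerate}
\item the values $D_\phi(y,t)$, for $y\in\Y$ and $t\in R$, lie in an interval of length
  $M$, and
\item $D_\phi(y,\cdot)$ is $\Lambda$-Lipschitz on $R$ for each $y\in\Y$.
\end{enumerate}
Given $\epsilon\in(0,M]$ and $\delta\in(0,1)$, put
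\[
  \kappa=(K+1)\log\Bigl(1+\frac{16M}\epsilon\Bigr),\qquad
  \kappa'=\min\{\kappa,\log|\Y|\},\qquad
  B=p\log\Bigl(1+\frac{16\Lambda JW}\epsilon\Bigr).
\]
If $n\ge32M^2(r\kappa+\log(2/\delta))/\epsilon^2$, then with probability at least
$1-\delta$ no $f\in\F$ $(\epsilon,\rho^*)$-overfits, where
\[
  \rho^*=12\sqrt{\frac cd\Bigl(\kappa'+\frac M\epsilon\Bigl(1+\frac Bn\Bigr)\Bigr)}.
\]
\end{theorem}

\paragraph{Remark} Both assumptions follow from those of \cite[Theorem 3.1]{DBS}, and
$\Lambda$ enters only through a logarithm. By \eqref{eq:locallip}, on the event of the
theorem every $f$ that $(2\epsilon,0)$-overfits has local Lipschitz constants with
$\frac1n\sum_iL_i\ge\epsilon/\rho^*$ on the balls of radius $\rho^*$.

In the example of Section~\ref{sec:main}, $\phi(Y)$ is constant and all predicted
probabilities lie in $[1/(4K),4/K]$. So $M=4\log2$ and $\Lambda=4K$ are admissible. For
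$p<2n$, $K\ge\log n$ and $n\ge CK$, the theorem gives $\rho^*=O(\sqrt{K/d})$. This
matches the example up to the factor $\log^{3/2}(2n/K)$.

\medskip
The first lemma says that few samples can be far from sets of non-negligible measure.
Let $X_1,\dots,X_n$ be independent with $c$-isoperimetric laws $\mu_1,\dots,\mu_n$. An
\emph{$N$-test} assigns to each index $i$ at most $N$ sets, each of $\mu_i$-measure at
least $1/(2N)$. The index $i$ \emph{fails} if $\dist(X_i,A)\ge\rho$ for one of its
sets $A$.

\begin{lemma}\label{lem:far}
Fix at most $e^B$ $N$-tests and $\beta,\delta\in(0,1)$. Put
$u=(B+n+\log(1/\delta))/(\beta n)$, and suppose that $\rho^2\ge8c(\log(2N)+u)/d$. With
probability at least $1-\delta$, at most $\beta n$ indices fail in each test.
\end{lemma}
\begin{proof}
Let $A$ be one of the sets of index $i$, and let $F=\dist(X_i,A)$. Then
$1/(2N)\le\Pr[F=0]\le e^{-d(\E F)^2/(2c)}$, so $\E F\le\rho/2$. It follows that
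$\Pr[F\ge\rho]\le e^{-d\rho^2/(8c)}\le e^{-u}/(2N)$. In a fixed test, the indices thus
fail independently, each with probability at most $e^{-u}$. A union bound over tests and
over sets of more than $\beta n$ indices gives $e^B2^ne^{-u\beta n}\le\delta$.
\end{proof}

The second lemma finds one point that can be compared with several such sets at once.

\begin{lemma}\label{lem:quant}
Let $\mu$ be a distribution on $\X$ and let $F_1,\dots,F_N:\X\to\R$ be Borel. There is
a point $x_0$ such that $\mu\{x:F_a(x)\ge F_a(x_0)\}\ge1/(2N)$ for every $a\in[N]$.
\end{lemma}
\begin{proof}
Choose quantiles $q_a$ with $\mu\{F_a>q_a\}\le1/(2N)\le\mu\{F_a\ge q_a\}$. By a union
bound, some $x_0$ has $F_a(x_0)\le q_a$ for all $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Generate each sample by drawing a component $G_i\in[r]$, then $X_i\sim\D_{G_i}$, and
then $Y_i$ from its conditional law given $X_i$. Put $\eta=\epsilon/8$. By
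Fact~\ref{fact:net} applied to the parameters, there is a set $\N\subseteq\F$ of size at
most $e^B$ such that the loss of each $f\in\F$ is uniformly within $\eta$ of the loss of
a member of $\N$.

Fix $t_0\in R$ and let $\ell(y,t)=D_\phi(y,t)-D_\phi(y,t_0)$. This function is affine
in $y$, and $|\ell|\le M$ on $\Y\times R$. So the functions $\ell(y,\cdot)$ span a space
of dimension at most $K+1$, and so do the functions $\ell(\cdot,t)$. By
Fact~\ref{fact:net}, these two families have $\eta$-nets in the supremum norm, indexed
by sets $\Y_0\subseteq\Y$ and $R_0\subseteq R$ with $N:=|\Y_0|\le e^{\kappa'}$ and
$|R_0|\le e^\kappa$.

\emph{Predictors that are constant on each component do not overfit.} For fixed
$(t_1,\dots,t_r)\in R_0^r$, the variables $D_\phi(Y_i,t_{G_i})$ are i.i.d., with mean at
least $\sigma_\phi^2$ by \eqref{eq:bayes}. Apply Hoeffding's inequality with deviation
$\eta$, take a union bound over $R_0^r$, and pass from $R_0$ to $R$. Except with
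probability $e^{r\kappa-2n\eta^2/M^2}\le\delta/2$, we get
\begin{equation}\label{eq:const}
  \frac1n\sum_{i=1}^nD_\phi(Y_i,t_{G_i})\ge\sigma_\phi^2-2\eta
  \qquad\text{for all }(t_1,\dots,t_r)\in R^r .
\end{equation}

\emph{Under attack, no $f\in\N$ does much better.} For $f\in\N$ and $j\in[r]$, apply
Lemma~\ref{lem:quant} to $\D_j$ and the functions $\ell(y,f(\cdot))$, $y\in\Y_0$. This
gives a prediction $t_{f,j}=f(x_0)\in R$ such that each of the sets
\[
  A_{f,j,y}=\{x\in\X:\ell(y,f(x))\ge\ell(y,t_{f,j})\},\qquad y\in\Y_0,
\]
has $\D_j$-measure at least $1/(2N)$. Condition on $(G_i)_i$. Each $f\in\N$ defines an
$N$-test, which assigns the sets $A_{f,G_i,y}$ to index $i$. Apply Lemma~\ref{lem:far}
with $\beta=\eta/M$ and failure probability $\delta/2$. Since $\log(2/\delta)\le n$ and
$\epsilon\le M$, we have $\log(2N)+u\le\kappa'+(M/\epsilon)(17+8B/n)$, so $\rho^*$ is
large enough.

Suppose that index $i$ does not fail for $f$. Let $y\in\Y_0$ be the net point of $Y_i$,
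and take $x\in A_{f,G_i,y}$ within distance $\rho^*$ of $X_i$. Then
\[
  \ell(Y_i,f(x))\ge\ell(y,f(x))-\eta\ge\ell(y,t_{f,G_i})-\eta
  \ge\ell(Y_i,t_{f,G_i})-2\eta ,
\]
that is, $D_\phi(Y_i,f(x))\ge D_\phi(Y_i,t_{f,G_i})-2\eta$. For the at most $\beta n$
failing indices, use $D_\phi(Y_i,f(X_i))\ge D_\phi(Y_i,t_{f,G_i})-M$. With
\eqref{eq:const}, this yields
$\hR_{\rho^*}(f)\ge\sigma_\phi^2-4\eta-\beta M=\sigma_\phi^2-5\eta$ for all $f\in\N$.
Hence $\hR_{\rho^*}(f)\ge\sigma_\phi^2-6\eta>\sigma_\phi^2-\epsilon$ for all $f\in\F$.
\end{proof}

\section{Results for specific losses}\label{sec:specific}

The two losses singled out in \cite{DBS} behave much better than the worst case. The
first is the cross-entropy loss, which uses the same divergence as
Theorem~\ref{thm:main} but has one-hot labels.

\begin{corollary}[\textbf{Local law for classification}]\label{cor:hard}
Let $X$ be as in Theorem~\ref{thm:law} and let $Y\in\Delta_K$ be one-hot. Let $\F$ be a
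$(p,J)$-realistic class of softmax models with logits in $[-M_0,M_0]$, and let
$0<\epsilon\le M_0$. Suppose that
$n\ge CM_0^2\epsilon^{-2}(rK\log(2M_0/\epsilon)+\log(2/\delta))$. Then with probability
at least $1-\delta$, any $f\in\F$ that $(\epsilon,\rho)$-overfits in cross-entropy has
\[
  \rho^2\le\frac{Cc}d\Bigl(\log K+\frac{M_0}\epsilon
  \Bigl(1+\frac pn\log\Bigl(1+\frac{16Ke^{2M_0}JW}\epsilon\Bigr)\Bigr)\Bigr).
\]
\end{corollary}

For the square loss the dimension of the response disappears. The noise may depend on
the covariate in any way.

\begin{theorem}[\textbf{Local law for regression}]\label{thm:square}
Let $X$ be as in Theorem~\ref{thm:law}, let $\Omega$ be the unit ball of $\R^K$, and let
$\F$ be $(p,J)$-realistic. Let $\epsilon,\delta\in(0,1)$ and
$n\ge C(r\epsilon^{-5}+\epsilon^{-2}\log(1/\delta))$. Then with probability at least
$1-\delta$, any $f\in\F$ that $(\epsilon,\rho)$-overfits in square loss has
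\[
  \rho^2\le\frac{Cc}{\epsilon^4d}
  \Bigl(1+\frac pn\log\Bigl(1+\frac{160JW}\epsilon\Bigr)\Bigr).
\]
\end{theorem}

In the other direction, Theorem~\ref{thm:main} goes only a small constant below the
noise level. Reversing the KL divergence allows the loss to go almost to zero. Write
$y\in\R^{mb}$ as $m$ blocks $y_k\in\R^b$ of logits. For $\lambda>0$ let
\begin{equation}\label{eq:rev}
  \phi(y)=\frac1\lambda\sum_{k=1}^m\log\sum_{j=1}^be^{\lambda y_{k,j}},
  \qquad\text{so that}\qquad
  D_\phi(y,t)=\frac1\lambda\sum_{k=1}^m\KL\bigl(\Sm(\lambda t_k)\,\|\,\Sm(\lambda y_k)\bigr).
\end{equation}
This $\phi$ is strictly convex on the vectors whose blocks have mean zero, and centering
the blocks changes no divergence.

\begin{theorem}[\textbf{Robust interpolation for reverse KL}]\label{thm:reverse}
Let $X$ be as in Section~\ref{sec:main}. Let $h\ge3$, $m\ge2$ and $s\ge1$ be integers
with $ms\le d$. Put $b=h^3(s+h)$, $K=mb$, $p=m2^s$ and $\lambda=hm\log b$, and let
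$\phi$ be as in \eqref{eq:rev}. There is a response $Y\in\R^K$ with
\[
  \sigma_\phi^2\ge\frac12-\frac1h\qquad\text{and}\qquad D_\phi(Y,t)\le3\ \text{ for all }t,
\]
and a class $\{f_w:w\in[-1,1]^p\}$, continuous in $x$ and affine in $w$, with the
following property. For every $n\le p/h$, with probability at least $1-2e^{-2n/h^2}$,
some $f_w$ satisfies
\[
  \hR_\rho(f_w)\le\frac9h\qquad\text{at}\qquad\rho=\frac1{2h^{3/2}s}\sqrt{\frac md}.
\]
\end{theorem}

For a large constant $h$, and $s$ chosen as after Theorem~\ref{thm:main}, this again
has $p=O(n)$ and $\rho=\tilde\Omega(\sqrt{K/d})$. The three statements are proved in
Appendix~\ref{app}.

\section{Discussion}

For the adversarial training loss, the law of robustness extends to every Bregman
divergence as long as $K$ is below about $\rho^2d$, and it can fail beyond that point.
Three questions remain.
\begin{enumerate}
\item Our two bounds on the radius differ by a factor $\log^{3/2}(2n/K)$. Does the true
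  radius decrease with $n/K$?
\item For the Lipschitz constant of the loss our bounds do not match. With $p=O(n)$ and
  $m\approx b$, Corollary~\ref{cor:lip} gives $\tilde O(\sqrt d/K^{1/4})$, whereas
  Theorem~\ref{thm:law} only excludes values below about $\sqrt{d/K}$.
\item Our labels depend on the covariate in a designed way. It would be useful to know
  whether the soft labels of a trained teacher can have the same effect.
\end{enumerate}

\appendix
\section{Proofs for specific losses}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
All predicted probabilities lie in $[e^{-2M_0}/K,e^{2M_0}/K]$. So
Theorem~\ref{thm:law} applies with $M=4M_0$, $\Lambda=Ke^{2M_0}$ and $|\Y|=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
We train $T$ models on the same covariates with resampled responses, and attack all of
them at a common point. The resampling is a form of the usual ghost sample argument.

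Put $\eta=\epsilon/20$, $q=\lceil1/\eta\rceil$ and $T=\lceil q/\eta^2\rceil$. The
assumption on $n$ gives $n\ge rq/\eta^4$. The loss lies in $[0,4]$ and is $4$-Lipschitz
in the prediction. So there is a set $\N\subseteq\F$, with
$\log|\N|\le B:=p\log(1+8JW/\eta)$, that approximates all losses within $\eta$. Let
$\rho^2$ equal the bound in the theorem, and let $V=\min_{f\in\N}\hR_\rho(f)$. We show
that
\begin{equation}\label{eq:EV}
  \E V\ge\sigma_\phi^2-15\eta .
\end{equation}
Changing one sample changes $V$ by at most $4/n$. Hence \eqref{eq:EV} gives
$V\ge\sigma_\phi^2-16\eta$, except with probability $e^{-n\eta^2/8}\le\delta$. Then
$\hR_\rho(f)\ge\sigma_\phi^2-17\eta$ for all $f\in\F$, which proves the theorem.

\emph{Resampling.} Draw components $G_i$ and covariates $X_i\sim\D_{G_i}$. For each
$i$, draw $q$ responses $Y_{i1},\dots,Y_{iq}$ independently given $X_i$, and let
$\bar Y_i$ be their mean. Independently of these, draw uniform indices $I_{it}\in[q]$
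for $i\in[n]$ and $t\in[T]$. For each $t$, the sample $(X_i,Y_{i,I_{it}})_{i=1}^n$ has
law $\D^n$. Let $f_t\in\N$ minimize $\hR_\rho$ on this sample, with value $V_t$. Put
$\zeta_{iat}=\ind{I_{it}=a}-1/q$ and
\[
  H_i(x)=\sum_{a=1}^q\Bigl\|\frac1T\sum_{t=1}^T\zeta_{iat}f_t(x)\Bigr\|,\qquad
  \bar H_i=\int H_i\,d\D_{G_i},\qquad A_i=\{x:H_i(x)\le2\bar H_i\}.
\]
Then $0\le H_i\le2$, and $\D_{G_i}(A_i)\ge1/2$ by Markov's inequality.

For any vectors $y,\bar y,v$ we have
$\|y-v\|^2\ge\|y\|^2-\|\bar y\|^2-2\langle y-\bar y,v\rangle$, the difference being
$\|v-\bar y\|^2$. Also $Y_{i,I_{it}}-\bar Y_i=\sum_a\zeta_{iat}Y_{ia}$ and
$\|Y_{ia}\|\le1$. So for every $x$,
\[
  \frac1T\sum_t\|Y_{i,I_{it}}-f_t(x)\|^2\ge Q_i-2H_i(x),\qquad
  Q_i:=\frac1T\sum_t\|Y_{i,I_{it}}\|^2-\|\bar Y_i\|^2 .
\]
Take $x\in A_i$ within distance $\rho$ of $X_i$ if $\dist(X_i,A_i)<\rho$, and $x=X_i$
otherwise. This gives
\begin{equation}\label{eq:rep}
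  \frac1T\sum_tV_t\ge\frac1n\sum_{i=1}^n
  \bigl(Q_i-4\bar H_i-4\,\ind{\dist(X_i,A_i)\ge\rho}\bigr).
\end{equation}
The left side has mean $\E V$. We bound the means of the three terms on the right.

\emph{The first term.} We have $\E Q_i=(1-1/q)\sigma_\phi^2\ge\sigma_\phi^2-\eta$,
because $\sigma_\phi^2\le1$.

\emph{The second term.} Note that
$\sum_a\zeta_{iat}\zeta_{iat'}=\ind{I_{it}=I_{it'}}-1/q$. Let $\Sigma^j_{tt'}$ be
$1/n$ times the sum of this quantity over the indices $i$ with $G_i=j$. By the
Cauchy--Schwarz inequality,
\[
  \frac1n\sum_i\bar H_i^2
  \le\frac q{T^2}\sum_{j,t,t'}\Sigma^j_{tt'}\int\langle f_t,f_{t'}\rangle\,d\D_j
  \le\frac q{T^2}\sum_{j,t,t'}|\Sigma^j_{tt'}| .
\]
For $t=t'$ we have $\sum_j|\Sigma^j_{tt}|\le1$. For $t\ne t'$ the summands are
independent and centered, with variance at most $1/q$. If $n_j$ indices have $G_i=j$,
it follows that $\E\sum_j|\Sigma^j_{tt'}|\le\frac1n\E\sum_j\sqrt{n_j/q}\le\sqrt{r/(nq)}$.
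Thus $\E\frac1n\sum_i\bar H_i^2\le q/T+\sqrt{rq/n}\le2\eta^2$, and
$\E\frac1n\sum_i\bar H_i\le\sqrt2\,\eta$.

\emph{The third term.} Condition on $(G_i)$ and $(I_{it})$. The $X_i$ remain
independent with laws $\D_{G_i}$. The sets $A_i$ are now determined by
$(f_1,\dots,f_T)\in\N^T$, so they form one of at most $e^{TB}$ fixed $1$-tests. Apply
Lemma~\ref{lem:far} with $\beta=\eta$ and failure probability $\eta$. Our $\rho$ is
large enough because $T/\eta=O(\epsilon^{-4})$. The expected fraction of indices with
$\dist(X_i,A_i)\ge\rho$ is therefore at most $2\eta$.

Now \eqref{eq:rep} gives $\E V\ge\sigma_\phi^2-(1+4\sqrt2+8)\eta$, which implies
\eqref{eq:EV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Use the partitions of Lemma~\ref{lem:part} for an alphabet of size $h$ that contains
$+1$ and $-1$; here $\theta=1/h$. Use the blocks and the table of
Section~\ref{sec:main} with $\gamma=1/h$. Write $S^\pm(z)=S(z,+1)\cup S(z,-1)$, and
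define
\[
  (Y_i)_{k,j}=
  \begin{cases}
    \frac1m\,\ind{j\in S^\pm(z_k(X_i))} & \text{if } k\ne k_i,\\[2pt]
    -\ind{j\in S(z_k(X_i),-\xi_i)} & \text{if } k=k_i .
  \end{cases}
\]

\emph{The noise level.} Let $\phi_0(y)=\sum_k\max_jy_{k,j}$. Then
$0\le\phi-\phi_0\le(m\log b)/\lambda=1/h$, and $\phi_0(Y_i)=(m-1)/m$. Block $k$ of
$\E[Y_i|X_i]$ equals $\frac{m-1}{m^2}-\frac1{2m}\ge0$ on $S^\pm(z_k(X_i))$ and vanishes
elsewhere. So $\phi_0(\E[Y_i|X_i])=(m-1)/m-1/2$, and $\sigma_\phi^2\ge1/2-1/h$.

\emph{The loss.} For a prediction $t$, the blocks of $\nabla\phi(t)$ are the
distributions $P_k=\Sm(\lambda t_k)$ on $[b]$. Since
$\phi(t)\ge\phi_0(t)\ge\langle\nabla\phi(t),t\rangle$, we have
$D_\phi(y,t)\le1/h+\phi_0(y)-\langle\nabla\phi(t),y\rangle$. For $y=Y_i$ this reads
\begin{equation}\label{eq:revloss}
  D_\phi(Y_i,t)\le\frac1h
  +\frac1m\sum_{k\ne k_i}\Bigl(1-P_k\bigl(S^\pm(z_k(X_i))\bigr)\Bigr)
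  +P_{k_i}\bigl(S(z_{k_i}(X_i),-\xi_i)\bigr).
\end{equation}
In particular, $D_\phi(Y_i,t)\le3$.

\emph{The model.} With $z=z_k(x)$, let
$\lambda f_w(x)_{k,j}=\psi_k(x)(1+a\,w_{k,z})\log h$ if $j\in S(z,a)$ for some
$a\in\{\pm1\}$, and let $f_w(x)_{k,j}=0$ otherwise. For $t=f_{\hat w}(x)$, the
distribution $P_k$ is a mixture of the uniform distributions on $[b]$ and on
$S(z,\hat w_{k,z})$. The former has weight $h/(h-1+h^{2\psi_k(x)})$, which is at most
$1/h$ when $\psi_k(x)=1$.

Let $\|x-X_i\|\le\rho=\rho_\gamma$. Each intact block contributes at most $1/h$ to the
sum in \eqref{eq:revloss}, so the middle term is at most $1/h+\nu_i$. If $e_i=0$, both
components of $P_{k_i}$ give mass at most $2/h$ to $S(z_{k_i}(X_i),-\xi_i)$. Indeed, the
first gives it mass $1/h$. The second gives it mass $0$ if $z_{k_i}(x)=z_{k_i}(X_i)$,
and at most $1/h+\theta$ otherwise. So the last term of \eqref{eq:revloss} is at most
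$e_i+2/h$. On the event of Lemma~\ref{lem:table},
\[
  \hR_\rho(f_{\hat w})\le\frac4h+\frac1n\sum_{i=1}^n(\nu_i+e_i)
  \le\frac4h+\frac3h+\frac1{4h}+\frac1h<\frac9h .\qedhere
\]
\end{proof}

\end{document}
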